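\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\G}{\mathcal G}
\newcommand{\insight}[1]{\begin{quote}\textbf{Insight.} #1\end{quote}}

\title{Independent Residuals: Provably Recovering World Latents\\ under Unknown Dynamics and Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees that a joint-embedding predictive architecture (JEPA) recovers the latent state have required a special world: Gaussian states, noise from a known family, or smooth and conditionally independent coordinates. We show that additive noise is enough. Let the next state be an unknown function of the past plus independent noise with an unknown density, observed through an unknown map. If the predictable part of the state has full support, then every encoder of minimal width that keeps the predictive information and leaves a residual independent of the past is an affine function of the state. These encoders are the minimizers of a decoder-free objective, and their width is the latent dimension. The dynamics, the noise density, the observation map and the encoder need only be measurable. The result is stable, and it extends to bounded state spaces under a separation condition. When the noise has a Gaussian component and a nonvanishing characteristic function, an independent residual alone suffices: an encoder of any width, however lossy, is then linear in the state up to independent noise. Finally, for independent noise coordinates and under a no-cancellation condition, dependency sparsity recovers every individual latent exactly when no two latents with Gaussian noise share a footprint.
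\end{abstract}

\section{Introduction}

A world model should recover the state of the world that generated its data. In most worlds of interest the latent variables push on one another, respond nonlinearly to actions, and receive shocks whose distribution is unknown. A recovery guarantee is useful to the extent that it survives these features.

JEPAs learn by predicting embeddings and train no decoder \citep{lecun,lejepa}. \citet{klindt} proved that LeJEPA recovers the state up to a rotation when the latents are independent Gaussian autoregressions with a common rate. \citet{dsreg} removed the rotation with DSReg, which selects the coordinates on which the observations depend most sparsely. DSReg inherits the Gaussian premise, and its authors name richer worlds as a direction for further work. There is an apparent barrier. \citet{klindt} also show that, in their class of additive-noise worlds, only the Gaussian one is recovered linearly by the alignment objective.

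A learned predictor can absorb nonlinear dynamics, but the available theorems put other structure in their place. Some take the noise family to be known \citep{hasan,laiz,mikulasch}. Others require conditionally independent coordinates, smooth densities and a variability condition \citep{gcl,ivae,tdrl}. This leaves a basic question:
\begin{center}
\emph{Can world latents be recovered without reconstruction\\ when both the dynamics and the noise law are unknown?}
\end{center}

\paragraph{Contributions.} We answer yes for additive noise. To our knowledge, Theorem~\ref{thm:main} is the first multivariate linear identifiability result in which the dynamics and the noise density are both unrestricted. It also identifies the latent dimension and shows when the encoder must discard nuisance. Its core is a local rigidity lemma for translation-invariant distances, proved by an elementary variance computation. Theorem~\ref{thm:any} shows that a Gaussian component in the noise removes the need for optimality, for a known dimension, and for an invertible view of the target. Theorem~\ref{thm:comp} extends the guarantee of DSReg to these worlds and determines which latents need distinct footprints. Theorem~\ref{thm:stable} covers nearly optimal encoders. All results concern population quantities.

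\section{Preliminaries}

\paragraph{Additive-noise worlds.} A context $c$, with values in a standard Borel space, is used to predict a target observation $x$. The target has a latent state $z\in\R^d$, and
\begin{equation}\label{eq:world}
z=m(c)+\eta,\qquad x=g(z,s),\qquad c,\ \eta,\ s\ \text{mutually independent}.
\end{equation}
The maps $m$ and $g$ are measurable, and the noise $\eta$ has a Lebesgue density $p$. None of $d,m,g,p$ is known. The variable $s$ is nuisance, such as texture or sensor noise, and we say there is \emph{no nuisance} if $x=g(z)$. We call $u=m(c)$ the \emph{predictable part} of the state and write $\mu$ for its law.

In a video whose frames determine their latent states, $c$ consists of past frames and actions. Then \eqref{eq:world} covers every system $z_{t+1}=m(z_t,z_{t-1},\ldots,a_t)+\eta_t$ driven by fresh noise. The latents may be causally coupled, and the process need not be stationary. Discrete Newtonian dynamics, $z_{t+1}=2z_t-z_{t-1}+\mathrm{force}(z_t,z_{t-1},a_t)+\eta_t$, is included although no single frame shows a velocity.

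\paragraph{The learner.} A JEPA of \emph{width} $k$ is a pair of measurable maps into $\R^k$, an encoder $f$ and a predictor $F$. Its embedding and residual are
\[
y=f(x),\qquad r=y-F(c).
\]
Predictors that read the context only through its embeddings are a special case.

\begin{definition}[Recovery of world latents]
An encoder recovers the state \emph{linearly} if $y=Az+b$ almost surely with $A$ invertible. It recovers the \emph{individual latents} if, in addition, $A$ has one nonzero entry in each row and column.
\end{definition}

\paragraph{JEPAs and the Gaussian premise.} The world of \citet{klindt} and \citet{dsreg} is the case $z_t\sim\mathcal N(0,I)$, $m=\rho z_t$ and $\eta\sim\mathcal N(0,(1-\rho^2)I)$. Later work treats linear Gaussian dynamics with actions \citep{controlled} and manifolds whose coordinates are the slowest modes of a diffusion \citep{geometry}. The analysis of alignment rests on the true coordinates being the most predictable features. Under nonlinear dynamics they need not be, so we use a different property.

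\paragraph{Notation.} For a probability measure $\nu$, let $\nu_a$ be its translate by $a$. In particular $p_u$ is the law of $u+\eta$. We write $\TV\in[0,1]$ for total variation distance, $I$ for mutual information and $H$ for differential entropy.

\section{Identifiability from Independent Residuals}

Section~\ref{sec:obj} describes the objective and its minimizers. Section~\ref{sec:main} proves that the minimizers are linear, and Section~\ref{sec:any} drops optimality. Sections~\ref{sec:comp} and~\ref{sec:stable} treat individual latents and approximate optima.

\subsection{From alignment to independent residuals}\label{sec:obj}

In the true coordinates, the prediction error has the same law in every context. A nonlinear change of coordinates tends to stretch the error by different amounts in different places. We therefore ask for a residual that does not depend on the context.

\begin{definition}[Exact pairs]
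A pair $(f,F)$ has an \emph{independent residual} if $r$ is independent of $c$. It is \emph{lossless} if $z$ and $c$ are conditionally independent given $y$. It is \emph{exact} if it has both properties.
\end{definition}

Exact pairs minimize a familiar loss. Suppose $I(z;c)<\infty$, and set
\begin{equation}\label{eq:loss}
\mathcal L(f,F)=I(r;c)-I(y;c).
\end{equation}
When $r$ and $y$ have finite entropies, the identity $H(r\mid c)=H(y\mid c)$ gives
\begin{equation}\label{eq:ldm}
\mathcal L(f,F)=H(r)-H(y)=\min_q\ \E\big[-\log q\big(f(x)-F(c)\big)\big]-H(f(x)),
\end{equation}
where $q$ ranges over densities. This is a latent prediction loss with an entropy term against collapse. It is the latent distribution matching objective of \citet{mikulasch}, with the residual density learned. Fixing $q$ to an isotropic Gaussian, $F$ to a positive multiple of the previous embedding, and both embedding laws to $\mathcal N(0,I)$ gives back the alignment problem of LeJEPA.

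\begin{lemma}[Minimizers are exact]\label{lem:min}
Suppose $I(z;c)<\infty$ and $z$ is a measurable function of $x$. For every $k\ge d$, the minimum of \eqref{eq:loss} is $-I(z;c)$. At every width, the pairs attaining this value are the exact pairs.
\end{lemma}

\subsection{Linear identifiability under unknown noise}\label{sec:main}

The context must move the state in every direction.

\begin{assumption}[Coverage]
The support of $\mu$ is the closure of a nonempty connected open set $U\subseteq\R^d$.
\end{assumption}

The set $U$ may be arbitrarily small. If $m$ is a continuous function of past states that have full support, Coverage holds whenever the range of $m$ is open.

\paragraph{What an exact pair preserves.} The quantity $T(a)=\TV(p_0,p_a)$ measures how well the target distinguishes two contexts whose predictable parts differ by $a$. An exact pair has its own such quantity, and the two must agree. Let $K$ be the Markov kernel $K(z,\cdot)=\Law(f(g(z,s)))$.

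\begin{lemma}[Residual bridge]\label{lem:bridge}
Assume Coverage, and let $(f,F)$ have an independent residual with law $\nu$. There is a continuous $\varphi:\overline U\to\R^k$ such that $F(c)=\varphi(m(c))$ almost surely and $Kp_u=\nu_{\varphi(u)}$ for all $u\in\overline U$. If the pair is exact, then $\widehat T(a)=\TV(\nu,\nu_a)$ satisfies
\begin{equation}\label{eq:iso}
\widehat T\big(\varphi(u)-\varphi(v)\big)=T(u-v)\qquad\text{for all }u,v\in U.
\end{equation}
\end{lemma}

So $\varphi$ is an isometry between two translation-invariant metrics. For smooth noise one could differentiate and compare Fisher information matrices. For a general density the Fisher information is infinite, the balls of $T$ need not be convex or connected, and different directions may scale at different rates. The next lemma is insensitive to all of this.

\begin{lemma}[Local rigidity]\label{lem:rigid}
Let $T,\widehat T:\R^d\to[0,\infty)$ be continuous and even. Suppose each tends to zero along a sequence exactly when that sequence tends to zero. If $U\subseteq\R^d$ is nonempty, connected and open, and $\varphi:U\to\R^d$ satisfies \eqref{eq:iso}, then $\varphi$ is the restriction of an invertible affine map.
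\end{lemma}

\paragraph{From the predictor to the encoder.} The two lemmas determine the predictor. To determine the encoder, different states must carry different evidence about the context. Let $\Omega=U+\supp p_0$, an open set whose closure is the support of $z$. Let $U^\delta$ be the set of points at distance more than $\delta$ from $\R^d\setminus U$.

\begin{assumption}[Separation]
The set $\Omega$ is connected. For all small $\delta>0$ and all $z\ne z'$, the functions $p(z-\cdot)$ and $p(z'-\cdot)$ are not nonzero proportional elements of $L^1(U^\delta)$.
\end{assumption}

\begin{proposition}[Sufficient conditions for Separation]\label{prop:sep}
Under Coverage, Separation holds and $z$ has full support in each of these cases: (a) $U=\R^d$, with any density $p$; (b) $p$ is real analytic; (c) $p>0$ and $\log p$ is strictly concave.
\end{proposition}

Case (b) includes Student and logistic noise and finite Gaussian mixtures.

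\begin{theorem}[Linear identifiability of additive-noise worlds]\label{thm:main}
Assume Coverage, and let $(f,F)$ be an exact pair of width $k$. Then $k\ge d$. If $k=d$, the following hold.
\begin{enumerate}
\item[(i)] $F(c)=A\,m(c)+b$ almost surely, for an invertible matrix $A$ and a vector $b$.
\item[(ii)] Under Separation, $y=Az+\zeta$, where $\zeta$ takes countably many values and is independent of $(z,c)$.
\item[(iii)] If moreover $z$ has full support, or there is no nuisance, then $\zeta$ is constant and the encoder recovers the state linearly.
\end{enumerate}
\end{theorem}

In particular, when $m(c)$ has full support, every exact pair of width $d$ recovers the state linearly, whatever the dynamics and the noise density. In the setting of Lemma~\ref{lem:min}, $d$ is the smallest width at which the loss reaches its overall minimum. A measurable encoder can pack $d$ numbers into one without loss, but it cannot then have an independent residual.

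\insight{The uniqueness of the Gaussian world in \citet{klindt} is a property of the alignment loss. Once the predictor and the residual law are learned, additive noise fixes the linear structure of the latent space.}

\subsection{Any width, without optimality}\label{sec:any}

In practice the width differs from $d$, and one cannot verify that an encoder has kept all predictive information. Residual independence, by contrast, involves only the observable pair $(r,c)$. We say that $\eta$ has a \emph{Gaussian component} if its law is the convolution of $\mathcal N(0,\sigma^2I)$, for some $\sigma>0$, with an arbitrary probability measure. Such laws are dense in total variation among all laws with a density.

\begin{theorem}[An independent residual certifies linearity]\label{thm:any}
Assume Coverage, and let $\eta$ have a Gaussian component. If a pair $(f,F)$ of any width $k$ has an independent residual, then $F(c)=A\,m(c)+b$ almost surely for some $A\in\R^{k\times d}$ and $b\in\R^k$. If the pair is lossless, $A$ has rank $d$. If the characteristic function of $\eta$ has no real zeros, then, whether or not the pair is lossless,
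\[
y=Az+\zeta\qquad\text{with $\zeta$ independent of $(z,c)$},
\]
and $\zeta$ is constant when there is no nuisance.
\end{theorem}

The target may be a noisy or partial view of the state. Without nuisance, the last conclusion describes the latent space intrinsically: the scalar features that can be predicted with an independent residual are exactly those that are affine in $z$.

\subsection{From linear to component-wise identifiability}\label{sec:comp}

Now let $x=g(z)\in\R^n$, with $g$ injective and almost everywhere differentiable, and put $D=\partial g/\partial z$. Following \citet{dsreg}, the \emph{footprint} of $z_i$ is $\mathcal S_i=\{\ell:\Pr(D_{\ell i}(z)\ne0)>0\}$. The DSReg score of an encoder $y=Az+b$ is the number of entries of $\partial x/\partial y=D(z)A^{-1}$ that are nonzero with positive probability. \emph{No-cancellation} holds on $\G\subseteq[d]$ if, for each $\ell$, the random variables $\{D_{\ell i}(z):i\in\G,\ \ell\in\mathcal S_i\}$ are linearly independent.

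DSReg first whitens the embedding. This is unsuitable for coupled latents, which are correlated. We normalize the residual instead.

\begin{theorem}[Individual latents]\label{thm:comp}
In this setting, assume Coverage and Separation, and consider either case below.
\begin{enumerate}
\item[(a)] The noise has a finite diagonal covariance. Call an exact pair of width $d$ admissible if $\operatorname{Cov}(r)=I$, and let $\G=[d]$.
\item[(b)] The noise has independent coordinates. Call an exact pair of width $d$ admissible if $r$ has independent coordinates, and let $\G=\{i:\eta_i\text{ is Gaussian}\}$.
\end{enumerate}
Assume no-cancellation on $\G$. Then every admissible pair of minimal DSReg score recovers the individual latents if and only if the footprints $\mathcal S_i$, $i\in\G$, are pairwise distinct.
\end{theorem}

Case (a) carries the Structural Diversity theorem of \citet{dsreg} to coupled nonlinear dynamics. In case (b), identical footprints are harmless unless both latents have Gaussian noise. If at most one noise coordinate is Gaussian, every admissible pair already recovers the individual latents. In both cases Theorem~\ref{thm:main}(i) shows that the predictor is the true transition function in the recovered coordinates.

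\insight{Independence of the residual from the context fixes the linear structure. Independence among its coordinates fixes the non-Gaussian axes. Footprints are needed only for the Gaussian axes that remain.}

\subsection{Robustness to imperfect optimization}\label{sec:stable}

For a residual density $q$, define the excess loss
\[
\Delta(f,F,q)=\E\,\mathrm{KL}\big(\Law(r\mid c)\,\|\,q\big)+I(z;c\mid y).
\]
When the terms are finite, this is $\E[-\log q(r)]-H(y)+I(z;c)$. Call a family $\mathcal Q$ of densities on $\R^d$ \emph{compact in shape} if its members are invertible affine images of members of one $L^1$-compact set of densities. The family of all log-concave densities is a standard example.

\begin{theorem}[Approximate recovery]\label{thm:stable}
Assume Coverage and Separation. Let $z$ have full support, let $I(z;c)<\infty$, and let $\mathcal Q$ be compact in shape. For every $\varepsilon>0$ there is $\delta>0$ with the following property. For all measurable $g$, all pairs of width $d$ and all $q\in\mathcal Q$, if $\Delta(f,F,q)\le\delta$, then some invertible $B$ and vector $b$ satisfy
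\[
\Pr\big(\|By+b-z\|>\varepsilon\big)\le\varepsilon .
\]
\end{theorem}

The tolerance does not depend on the observation map or on the complexity of the encoder and predictor. The proof is by compactness and gives no rate.

\section{Examples at the boundary}

\paragraph{Spanning the state space does not replace Coverage.} Let $\eta\sim\mathcal N(0,I_3)$ and $m(c)=(\cos c,\sin c,c)$, with $c$ supported on $\R$. Let $R_\theta$ be the planar rotation by $\theta$. Take $y=(R_{-z_3}z_{1:2},\,z_3)$ and $F(c)=(0,0,c)$. Then
\[
r=\big(R_{-\eta_3}(e_1+R_{-c}\eta_{1:2}),\ \eta_3\big),
\]
whose conditional law does not depend on $c$. This pair is exact and nonlinear, although the helix spans $\R^3$.

\paragraph{Separation cannot be dropped.} Let $d=1$, $U=(0,1)$ and $p(e)=\frac12\exp(-|e|)$. Given $u$ and the event $z>1$, the variable $z-1$ is standard exponential. That law is preserved by the bijection $\tau(t)=-\log(1-e^{-t})$. Put $y=z$ for $z\le1$ and $y=1+\tau(z-1)$ otherwise. With $F=m$, this pair is exact and its encoder is nonlinear.

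\paragraph{A bounded state leaves room for nuisance.} If $z$ is bounded and $x=(z,s)$ for a random bit $s$, then $y=z+Ns\,e_1$ with $F=m$ is exact for large $N$. Thus $\zeta$ in Theorem~\ref{thm:main}(ii) need not be constant.

\paragraph{Lossy encoders need a condition on the noise.} Let $\eta_1,\eta_2$ be independent standard Gumbel variables. By the classical Gumbel-max identity, $y=\max(z_1,z_2)$ and $F=\log(e^{u_1}+e^{u_2})$ leave a standard Gumbel residual in every context. So Theorem~\ref{thm:main} needs losslessness, and an analytic density cannot replace the Gaussian component in Theorem~\ref{thm:any}.

\section{Discussion}

Recovery without reconstruction does not require a Gaussian world, linear dynamics or a known noise family. Under Coverage and Separation, additive noise determines the linear structure of the state, and a predictive loss finds it. Non-Gaussianity and dependency footprints then determine the individual latents.

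The main limitation is additivity: there must be coordinates in which the noise does not depend on the context. The context must also determine the predictable part of the state, which excludes general filtering problems. We give no finite-sample or optimization guarantee and report no experiments. Two mathematical questions remain open here. One is a rate in Theorem~\ref{thm:stable}. The other is the form of exact pairs wider than $d$ when the noise has no Gaussian component.

\appendix
\section{Proofs}

\paragraph{Classical results used.} Besides standard facts about measures, harmonic functions and information, we use three theorems.
\begin{itemize}
\item \emph{Invariance of domain.} A continuous injection from an open subset of $\R^d$ into $\R^d$ is a homeomorphism onto an open set. Hence no nonempty open subset of $\R^d$ injects continuously into $\R^k$ with $k<d$.
\item \emph{Wiener's theorem} \citep[Chapter 9]{rudin}. If the Fourier transform of $p\in L^1(\R^d)$ has no zeros, the translates of $p$ span a dense subspace of $L^1(\R^d)$.
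\item \emph{The Darmois--Skitovich theorem} \citep[see][]{comon}. If two linear forms in finitely many independent random variables are independent, every variable with a nonzero coefficient in both is Gaussian.
\end{itemize}

\paragraph{A fact about translates.} For a probability measure $\nu$ on $\R^k$,
\begin{equation}\label{eq:fact}
\text{if $\nu_{a_n}$ converges weakly to a probability measure, then $a_n\to a$ and the limit is $\nu_a$,}
\end{equation}
for some $a$. Indeed, tightness bounds $(a_n)$. A probability measure has no nonzero period, so distinct translates differ and $(a_n)$ has only one limit point. We also use that $u\mapsto p_u$ is continuous in total variation, by continuity of translation in $L^1$.

\subsection{The objective and the residual bridge}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
The variables $y$ and $c$ are conditionally independent given $z$, so $I(z;c)=I(y;c)+I(z;c\mid y)$. Hence
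\[
\mathcal L(f,F)+I(z;c)=I(r;c)+I(z;c\mid y).
\]
The right side is nonnegative and vanishes exactly for exact pairs. For $k\ge d$, the pair $y=(z,0)$, $F=(m,0)$ is exact.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
\emph{Step 1: the predictor factors through $m$.} Given $c$, the law of $(z,y)$ is
\[
\Pi_u(dz,dy)=p_u(dz)K(z,dy),\qquad u=m(c).
\]
Residual independence gives $Kp_{m(c)}=\nu_{F(c)}$ almost surely. The map $u\mapsto Kp_u$ is continuous in total variation. By \eqref{eq:fact}, the set of $u$ for which $Kp_u$ is a translate of $\nu$ is closed. It has full $\mu$-measure, so it contains $\overline U$. Define $\varphi$ by $Kp_u=\nu_{\varphi(u)}$. Then $\varphi$ is continuous by \eqref{eq:fact}, and $F(c)=\varphi(m(c))$ almost surely.

\emph{Step 2: losslessness gives an isometry.} Let $K'(y,\cdot)$ be a conditional law of $z$ given $y$. If the pair is lossless, then
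\begin{equation}\label{eq:two}
p_u(dz)K(z,dy)=\nu_{\varphi(u)}(dy)K'(y,dz)
\end{equation}
for $\mu$-almost every $u$. Both sides are continuous in total variation, so \eqref{eq:two} holds on all of $\overline U$. Thus $K$ sends $p_u$ to $\nu_{\varphi(u)}$, and $K'$ sends it back. Kernels contract total variation, so $\TV(p_u,p_v)=\TV(\nu_{\varphi(u)},\nu_{\varphi(v)})$. This is \eqref{eq:iso}.
\end{proof}

\subsection{Local rigidity}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
\emph{Step 1: small balls map onto small balls.} By \eqref{eq:iso}, $\varphi$ is continuous and injective. It is therefore a homeomorphism onto an open set $V$. The sets $B_t=\{T<t\}$ and $\widehat B_t=\{\widehat T<t\}$ are symmetric open neighborhoods of $0$ whose diameters tend to $0$ with $t$. Let $C\subset U$ be compact. For all small $t$ and all $w\in C$, we have $w+B_t\subset U$ and $\varphi(w)+\widehat B_t\subset V$. Then \eqref{eq:iso} gives
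\begin{equation}\label{eq:balls}
\varphi(w+B_t)=\varphi(w)+\widehat B_t\qquad(w\in C).
\end{equation}

\emph{Step 2: $\varphi$ multiplies volume by a constant.} Write $|\cdot|$ for Lebesgue measure, and let $\lambda(E)=|\varphi(E)|$, a Radon measure on $U$. For $\chi\in C_c(U)$ and small $t$, equation \eqref{eq:balls}, Fubini's theorem and the symmetry of $B_t$ give
\[
\frac{|\widehat B_t|}{|B_t|}\int\chi(w)\,dw
=\frac1{|B_t|}\int\chi(w)\,\lambda(w+B_t)\,dw
=\int\Big(\frac1{|B_t|}\int_{v+B_t}\chi\Big)\lambda(dv).
\]
As $t\to0$, the inner averages converge uniformly to $\chi$ and are supported in a fixed compact subset of $U$. The right side therefore tends to $\int\chi\,d\lambda$. Taking one $\chi$ with nonzero integral shows that $|\widehat B_t|/|B_t|$ has a finite limit. Taking all $\chi$ shows that $\lambda$ is that multiple of Lebesgue measure. The multiple is positive because $V$ is open.

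\emph{Step 3: second differences vanish.} Fix $u\in U$ and a closed ball $C\subset U$ centered at $u$. Choose $t$ so that \eqref{eq:balls} holds and $u+B_t\subset C$. Let $a,b$ be independent and uniform on $B_t$. By Steps 1 and 2, $\varphi(w+a)-\varphi(w)$ is uniform on $\widehat B_t$ for every $w\in C$. That set is bounded and symmetric, so
\begin{equation}\label{eq:moments}
\E\,\varphi(w+a)=\varphi(w),\qquad \E\|\varphi(w+a)-\varphi(w)\|^2=M\qquad(w\in C),
\end{equation}
with $M$ independent of $w$. Put
\[
X=\varphi(u+a+b)-\varphi(u+a),\qquad Y=\varphi(u+b)-\varphi(u).
\]
The second identity in \eqref{eq:moments}, at $w=u+a$ and at $w=u$, gives $\E\|X\|^2=\E\|Y\|^2=M$. The first, at $w=u+b$ and at $w=u$, gives $\E[X\mid b]=Y$. Therefore
\[
\E\|X-Y\|^2=\E\|X\|^2-\E\|Y\|^2=0 .
\]

\emph{Step 4: conclude.} By continuity, $\psi(a)=\varphi(u+a)-\varphi(u)$ satisfies $\psi(a+b)=\psi(a)+\psi(b)$ for all $a,b\in B_t$. A continuous locally additive map is linear near $0$. So $\varphi$ is affine near each point, hence affine on the connected set $U$. It is injective, so its linear part is invertible.
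\end{proof}

\subsection{Linear identifiability}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
In each case $U=\R^d$ or $\supp p_0=\R^d$, so $\Omega=\R^d$. Suppose $p(z-\cdot)=\kappa\,p(z'-\cdot)\ne0$ in $L^1(U^\delta)$, with $a=z-z'\ne0$. In case (a) the identity holds on $\R^d$, and in case (b) it extends to $\R^d$ by analyticity. Integration gives $\kappa=1$, so $p$ has the period $a$, which is impossible. In case (c), $e\mapsto\log p(e+a)-\log p(e)$ is continuous and strictly decreasing in the direction $a$. It cannot be constant on an open set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the width and the predictor.} The functions $T$ and $\widehat T$ of Lemma~\ref{lem:bridge} are even, and $T$ is continuous. By \eqref{eq:fact}, each tends to $0$ only along sequences tending to $0$. Hence \eqref{eq:iso} makes the continuous map $\varphi$ injective on $U$, and $k\ge d$.

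Let $k=d$. Then $\varphi|_U$ is a homeomorphism onto an open set, so \eqref{eq:iso} gives $\widehat T(a)\to0$ as $a\to0$. The convolutions of $\nu$ with uniform laws on shrinking balls thus converge to $\nu$ in total variation. So $\nu$ has a density $q$, and $\widehat T$ is continuous. Lemma~\ref{lem:rigid} gives $\varphi(u)=Au+b$ on $U$, and by continuity on $\overline U$. This proves (i).

For the rest, apply the inverse of this affine map to $y$ and $F$, so that $\varphi(u)=u$. Put $\widehat\Omega=U+\supp\nu$. A point $z$ lies in $\Omega$ exactly when $p(z-\cdot)\ne0$ in $L^1(U)$, and the same holds for $\widehat\Omega$ and $q$.

\emph{Step 2: the state and the embedding have proportional likelihoods.} Fix a bounded positive probability density $w$ on $U$, and let $\Pi=\int\Pi_u\,w(u)\,du$. Its marginals have the densities
\[
\bar p(z)=\int_U p(z-u)w(u)\,du,\qquad \bar q(y)=\int_U q(y-u)w(u)\,du,
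\]
which are finite, and positive exactly on $\Omega$ and $\widehat\Omega$. For $u\in U$ we have $p_u(\Omega)=\nu_u(\widehat\Omega)=1$. By \eqref{eq:two}, both $p(z-u)/\bar p(z)$ and $q(y-u)/\bar q(y)$ are densities of $\Pi_u$ with respect to $\Pi$. By Fubini's theorem, $\Pi$-almost every $(z,y)$ is \emph{matched}, meaning that it lies in $\Omega\times\widehat\Omega$ and, for some $\kappa>0$,
\begin{equation}\label{eq:match}
q(e)=\kappa\,p(e-\zeta)\quad\text{for almost every }e\in y-U,\qquad\text{where }\zeta=y-z.
\end{equation}
The second coordinates of matched pairs are dense in $\widehat\Omega$.

\emph{Step 3: the offset is locally constant.} Fix $y_0\in\widehat\Omega$, and choose $e_0\in\supp\nu$ with $y_0-e_0\in U$. Take $\delta$ so small that Separation applies and $y_0-e_0\in U^{2\delta}$. Let $(z,y)$ and $(z',y')$ be matched, with data $(\zeta,\kappa)$ and $(\zeta',\kappa')$, and with $y,y'$ within $\delta/2$ of $y_0$. The open set $y-U^\delta$ contains $e_0$ and lies in both $y-U$ and $y'-U$. Hence
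\[
\kappa\,p(y-\zeta-\cdot)=q(y-\cdot)=\kappa'\,p(y-\zeta'-\cdot)\ne0\qquad\text{in }L^1(U^\delta).
\]
Separation gives $\zeta=\zeta'$, and then $\kappa=\kappa'$. So on each connected component $C$ of $\widehat\Omega$, all matched pairs share one value $(\zeta_C,\kappa_C)$.

\emph{Step 4: each component is a translate of $\Omega$.} Since $U$ is open, the sets $y-U$ with matched $y\in C$ cover $\overline C-U$, and countably many suffice. By \eqref{eq:match},
\begin{equation}\label{eq:copy}
q=\kappa_C\,p(\cdot-\zeta_C)\qquad\text{almost everywhere on }\overline C-U.
\end{equation}
Thus a point $y\in\overline C$ lies in $\widehat\Omega$ exactly when it lies in $\Omega+\zeta_C$. As $\overline C\cap\widehat\Omega=C$, we obtain $\overline C\cap(\Omega+\zeta_C)=C$. So $C$ is open and closed in the connected set $\Omega+\zeta_C$, and $C=\Omega+\zeta_C$. In particular, distinct components have distinct offsets.

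\emph{Step 5: the offset is independent.} There are countably many components. For $u\in U$ and Borel $E\subseteq\Omega$, Steps 2--4 give
\[
\Pi_u\big(z\in E,\ y-z=\zeta_C\big)=\int_{E+\zeta_C}q(y-u)\,dy=\kappa_C\,p_u(E),
\]
and summing over $C$ with $E=\Omega$ gives $\sum_C\kappa_C=1$. By continuity in total variation, the product formula and $p_u(\Omega)=1$ extend to $u\in\overline U$. Since $\Pi_{m(c)}$ is the law of $(z,y)$ given $c$, the offset $\zeta=y-z$ is independent of $(z,c)$. This proves (ii).

If $z$ has full support, every component $\Omega+\zeta_C$ is open and dense, so there is only one. If there is no nuisance, $\zeta$ is a function of $z$ that is independent of $z$. In both cases $\zeta$ is constant, which proves (iii).
\end{proof}

\subsection{Encoders of any width}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Step 1: an entire function with constant modulus on $U$.} Hats now denote characteristic functions. For $\omega\in\R^k$ put
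\[
\psi_\omega(z)=\int e^{i\omega\cdot y}K(z,dy),\qquad \Psi_\omega(u)=\E\,\psi_\omega(u+\eta).
\]
The function $\Psi_\omega$ is the convolution of the $\mathcal N(0,\sigma^2I)$ density with a function bounded by $1$. It therefore extends to an entire function on $\mathbb C^d$ with
\begin{equation}\label{eq:growth}
|\Psi_\omega(u+iv)|\le\exp\big(\|v\|^2/(2\sigma^2)\big).
\end{equation}
By Lemma~\ref{lem:bridge},
\begin{equation}\label{eq:phase}
\Psi_\omega(u)=\hat\nu(\omega)\,e^{i\omega\cdot\varphi(u)}\qquad(u\in U).
\end{equation}

\emph{Step 2: it is an exponential.} Let $\omega$ be small enough that $\hat\nu(\omega)\ne0$. The entire function $w\mapsto\Psi_\omega(w)\overline{\Psi_\omega(\bar w)}$ equals $|\hat\nu(\omega)|^2$ on $U$, hence on $\mathbb C^d$. So $\Psi_\omega$ has no zeros, and $h(u,v)=\log|\Psi_\omega(u+iv)/\hat\nu(\omega)|$ is harmonic on $\R^{2d}$ and odd in $v$. Oddness and \eqref{eq:growth} give $|h(u,v)|\le C_\omega+\|v\|^2/(2\sigma^2)$.

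By Liouville's theorem, $h$ is a polynomial of degree at most two. It is bounded in $u$ for each $v$, so it does not depend on $u$. It is odd in $v$, so $h=-\alpha\cdot v$ for some $\alpha\in\R^d$. The entire function $\Psi_\omega(w)e^{-i\alpha\cdot w}$ then has constant modulus, and is constant.

\emph{Step 3: the predictor is affine.} By \eqref{eq:phase}, the continuous function $\omega\cdot\varphi(u)-\alpha\cdot u$ takes values in one coset of $2\pi\mathbb Z$. It is thus constant on $U$. Taking for $\omega$ a small multiple of each basis vector gives $\varphi(u)=Au+b$ on $\overline U$. If the pair is lossless, $\varphi$ is injective on $U$ by \eqref{eq:iso}, so $A$ has rank $d$.

\emph{Step 4: the encoder is linear up to independent noise.} Let $\omega$ now be arbitrary, and suppose $\hat p$ has no real zeros. By analyticity, $\Psi_\omega(u)=\hat\nu(\omega)e^{i\omega\cdot(Au+b)}$ on all of $\R^d$. Put $\gamma(\omega)=\hat\nu(\omega)e^{i\omega\cdot b}/\hat p(A^\top\omega)$. The bounded function $\psi_\omega(z)-\gamma(\omega)e^{i\omega\cdot Az}$ integrates to zero against every translate of $p$. By Wiener's theorem it vanishes almost everywhere. Since $z$ has a density,
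\[
\E\big[e^{i\omega\cdot(y-Az)}\mid z,c\big]=\gamma(\omega)\qquad\text{almost surely}.
\]
This holds for every $\omega$, so $\zeta=y-Az$ is independent of $(z,c)$. Without nuisance, $\zeta$ is also a function of $z$, and hence constant.
\end{proof}

\subsection{Individual latents}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By Theorem~\ref{thm:main}, an exact pair of width $d$ has $y=Az+b$ and $r=A\eta+\text{const}$. Every invertible $A$ occurs, because $g$ is injective. Rescale the latents in $\G$ to have unit noise variance. This changes neither the hypotheses nor the conclusion.

\emph{Step 1: the admissible matrices.} We claim that, up to permuting and scaling rows, the admissible matrices are those that act as the identity outside $\G$ and as an orthogonal matrix $Q$ on $\G$. All such block matrices are admissible, and the converse is immediate in case (a).

In case (b), the Darmois--Skitovich theorem shows that each column of $A$ outside $\G$ has one nonzero entry. By invertibility, these entries lie in distinct rows. The other $|\G|$ rows are supported on $\G$ and form an invertible block. The corresponding residual coordinates are independent, so these rows are orthogonal. These coordinates also determine $\eta_\G$. Each remaining coordinate has the form $a\eta_l+w\cdot\eta_\G+\text{const}$ with $l\notin\G$, and must be independent of $\eta_\G$. Its conditional law is a translate by $w\cdot\eta_\G$ of a fixed law, so $w=0$. This proves the claim.

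\emph{Step 2: the minimizers of the score.} The columns outside $\G$ contribute a constant to the score. Let $Q_j$ be the rows of $Q$, and let $P_\ell$ project $\R^\G$ onto the coordinates $\{i\in\G:\ell\in\mathcal S_i\}$. The remaining entries of the Jacobian are $\sum_{i\in\G}Q_{ji}D_{\ell i}(z)$. By no-cancellation, such an entry is active exactly when $P_\ell Q_j\ne0$. Row $\ell$ thus contributes
\[
\#\{j:P_\ell Q_j\ne0\}\ \ge\ \sum_j\|P_\ell Q_j\|^2=\operatorname{rank}P_\ell .
\]
Equality holds exactly when every $\|P_\ell Q_j\|$ is $0$ or $1$, and $Q=I$ attains it for all $\ell$. So $Q$ is a minimizer exactly when each of its rows is supported on latents with a common footprint. If the footprints in $\G$ are distinct, $Q$ is a signed permutation. If two coincide, the rotation by $\pi/4$ in their plane is a minimizer that mixes them.
\end{proof}

\subsection{Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
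Suppose the conclusion fails for some $\varepsilon$ along a sequence with $\Delta_n\to0$. Let $y_n$ be the embeddings, $K_n$ their kernels, and $K_n'$ conditional laws of $z$ given $y_n$. The excess loss and the conclusion are invariant under invertible affine changes of $y_n$ and of the residual. After such changes, and along a subsequence, $q_n\to q$ in $L^1$. Let $\nu$ be the law with density $q$.

\emph{Step 1: the errors vanish pointwise.} Put
\[
e_n(u)=\inf_a\TV(K_np_u,\nu_a)+\TV(K_n'K_np_u,p_u).
\]
Pinsker's inequality, applied to the two terms of $\Delta_n$, gives $\int e_n\,d\mu\to0$. Also $|e_n(u)-e_n(v)|\le3T(u-v)$. Hence $e_n(u)\to0$ at every $u\in\supp\mu=\overline U$. For these $u$, choose $\varphi_n(u)$ with $\TV(K_np_u,\nu_{\varphi_n(u)})\to0$.

\emph{Step 2: tightness.} We have $\limsup_n\TV(\nu_{\varphi_n(u)},\nu_{\varphi_n(v)})\le T(u-v)$, while $\TV(\nu,\nu_a)\to1$ as $\|a\|\to\infty$. So $\varphi_n(u)-\varphi_n(v)$ is bounded in $n$ whenever $T(u-v)<1$. Since $\overline U$ is connected, it is bounded for all $u,v\in\overline U$. Translate $y_n$ so that $\varphi_n(u_0)=0$ at one fixed point $u_0$. Then $(K_np_u)_n$ is tight for each $u\in\overline U$, and $(y_n)$ is tight by dominated convergence.

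\emph{Step 3: the limit has an independent residual.} Along a subsequence, $(z,y_n)$ converges in law to $(z,y)$. Let $K$ be the conditional law of $y$ given $z$. Realize $y$ as a function of $z$ and a fresh uniform variable $s$, so that it is an embedding of the observation $(z,s)$.

Each $p_u$ with $u\in\overline U$ is absolutely continuous with respect to $\Law(z)=\int p_v\,\mu(dv)$, by continuity of $v\mapsto p_v$. Approximating its density in $L^1(\Law(z))$ by bounded continuous functions shows that $K_np_u\to Kp_u$ weakly. By \eqref{eq:fact}, $\varphi_n(u)$ converges to some $\varphi(u)$, we have $Kp_u=\nu_{\varphi(u)}$, and $\varphi$ is continuous. So the predictor $\varphi\circ m$ leaves an independent residual. Since $\nu$ has a density, $K_np_u\to Kp_u$ in total variation as well.

\emph{Step 4: the limit is lossless.} Draw $z_n$ from $K_n'(y,\cdot)$. Its law given $c$ is $K_n'Kp_u$, and
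\[
\TV(K_n'Kp_u,p_u)\le\TV(Kp_u,K_np_u)+e_n(u)\to0 .
\]
So $(z_n,c)\to(z,c)$ in total variation. Lower semicontinuity of mutual information and data processing give
\[
I(z;c)\le\liminf_nI(z_n;c)\le I(y;c)\le I(z;c)<\infty .
\]
Hence $I(z;c\mid y)=0$, and the limit pair is exact.

\emph{Step 5: conclude.} Theorem~\ref{thm:main}(iii) gives $z=By+b$ with $B$ invertible. Then $By_n+b-z\to0$ in law, hence in probability. This contradicts the choice of the sequence.
\end{proof}

\section{Additional discussions}

\paragraph{Nonlinear dynamics with a known noise family.} The closest results in representation learning use Gaussian transitions in both the world and the model. \citet{hasan} identify such a model up to an isometry through a decoder. \citet{laiz} obtain affine recovery from a contrastive loss, and \citet{mikulasch} obtain it from latent distribution matching, with a von Mises--Fisher variant. \citet{ahuja} describe the remaining ambiguity through equivariances of the admissible mechanisms. Theorem~\ref{thm:main} determines that ambiguity when all additive-noise mechanisms are admissible, in the world and in the learner.

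\paragraph{Unknown noise with restricted dynamics.} \citet{matzkin} and \citet{berry} identify smooth simultaneous equations with unknown noise, when each equation has its own observed shifter. \citet{saeng} obtain affine recovery when $m$ is linear in an observed action. \citet{chiappori} allow an unknown regression function and unknown noise for a smooth monotone transformation of a scalar. Here $m$ is an unknown multivariate map, so the context supplies no linear structure. Lemma~\ref{lem:rigid} derives that structure from the noise.

\paragraph{Conditionally independent coordinates.} \citet{gcl}, \citet{ivae} and \citet{tdrl} recover components from factorized conditional laws under regularity and variability assumptions, and \citet{liu} give a component-wise result for action-conditioned JEPAs. Factorized conditional laws need not be additive, so this line of work and ours do not contain each other. Theorems~\ref{thm:main} and~\ref{thm:any} allow arbitrarily dependent noise coordinates.

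\paragraph{Origins of the proof ideas.} Reducing identifiability to the rigidity of an isometry follows \citet{zimmermann}. For norms, Lemma~\ref{lem:rigid} is the local Mazur--Ulam theorem of \citet{mankiewicz}. For isometries between translation-invariant metrics on all of $\R^d$, it is contained in the theorem of \citet{kivioja}. We need general distances and a local domain at once. The volume step adapts the uniqueness argument of \citet{christensen}, and the variance step is a discrete form of Bochner's argument, related to second-moment proofs of the Choquet--Deny theorem. The zero-free entire function in Theorem~\ref{thm:any} is modeled on the proof of the decomposition theorem of \citet{cramer}. In Theorem~\ref{thm:comp}, Step 1 is the classical ICA argument of \citet{comon}, and Step 2 is a short proof of the support-minimality lemma of \citet{dsreg}.

\end{document}
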